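# Eigenvalue Shrinkage for General Losses with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear shrinkage estimates a function $f(\Sigma)$ of a large covariance matrix by keeping the sample eigenvectors and replacing the eigenvalues. Consistent rules are known for general $f$, but the best rate at which a rule can approach the oracle eigenvalues has remained open. We study this regret for $n$ Gaussian samples in a proportional dimension $p<n$, allowing any population spectrum in a fixed interval. Our estimator has two stages. Stage-1 estimates the oracles for $\Sigma$ and $\Sigma^{-1}$ by projecting noisy scores onto order constraints. Stage-2 converts these two sequences into the oracle for $f(\Sigma)$. We prove three results: (1) for every nonconstant $f$ that is holomorphic in the right half-plane, including the logarithm and all nonzero powers, the minimax regret lies between the orders $1/n$ and $(\log n)^2/n$; (2) for every continuous $f$, it is governed by the best polynomial approximation of $f$ at a degree of order $\log n$; and (3) it decays polynomially if and only if $f$ is real-analytic. For eigenvalue flooring, its exact order is $1/(\log n)^2$.

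## 1 Introduction

Many learning pipelines need a function of a covariance matrix $\Sigma$ while having about as many features as samples. Two examples are typical: (1) Whitening and preconditioning use $f(\Sigma)$ with $f(\tau)=\tau^{-1/2}$. (2) Regularization by eigenvalue flooring uses $f(\tau)=\max(\tau,1)$. When nothing is known about the population eigenvectors, the standard approach keeps the sample eigenvectors $u_j$ and chooses new eigenvalues. In squared Frobenius error, the best choice is the oracle $u_j^\top f(\Sigma)u_j$. For invertible $f$, this is covariance estimation under the generalized Frobenius loss of Ledoit and Wolf [12], a family that includes the log-Euclidean loss. How fast can a data-driven rule approach this oracle, and how does the answer depend on $f$?

Existing results are of two kinds. The first covers general $f$ and proves consistency without a rate [12, 7]. The second gives rates under regularity assumptions on the edges and bulk of the limiting spectrum. In particular, Lin and Pan [15] bound the distance from the oracle to a limit that depends on the population spectrum, and they quantify the loss of the Ledoit–Wolf estimators. To our knowledge, the minimax regret for general $f$ was unknown, and nothing in this theory separated the two examples above.

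The main **insight** is that two numbers summarize each sample eigenvector. Given the sample eigenvalues, the sequences $u_j^\top\Sigma u_j$ and $u_j^\top\Sigma^{-1}u_j$ determine the oracle for every sufficiently analytic $f$, up to an error of order $\sqrt{\log n/n}$. Both sequences nearly obey constraints given by the order of the sample eigenvalues. We can therefore estimate them by calibrating raw scores whose partial sums are accurate.

The paper makes three contributions:

- **Conceptual:** We derive an approximate identity satisfied by every sample eigenvector (Lemma 3.1). It needs no spectral regularity, so it covers spikes, edges and cusps.
- **Algorithmic:** One estimator attains regret $O((\log n)^2/n)$ for all $f$ holomorphic in the right half-plane (Theorem 3.5). This is optimal up to the logarithmic factor (Theorem 3.6).
- **Theoretical:** For every continuous $f$, we bound the minimax regret on both sides by polynomial approximation errors (Theorem 3.7). Regret $\varepsilon$ requires about $1/\varepsilon$ samples for whitening, but $\exp(\Theta(\varepsilon^{-1/2}))$ samples for flooring.

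## 2 Two-Stage Shrinkage Framework

### 2.1 Overview

**Assumption 2.1.** Fix $K\ge2$. The observations $X_1,\dots,X_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$. The ratio $c=p/n$ lies in $[1/K,1-1/K]$, and the eigenvalues of $\Sigma$ lie in $\mathcal I=[1/K,K]$.

This assumption holds throughout. Constants $C$ depend only on $K$ and may change between lines, and $n$ is sufficiently large in terms of $K$. "With high probability" means with probability at least $1-C/n$, uniformly in $\Sigma$. The function $f$ is real on $\mathcal I$, and $\|f\|_A=\sup_A|f|$.

Let $S=n^{-1}\sum_iX_iX_i^\top=\sum_j\lambda_ju_ju_j^\top$, with $\lambda_1>\dots>\lambda_p$. The oracle is
$$T^*=\sum_j\theta_ju_ju_j^\top,\qquad \theta_j=u_j^\top f(\Sigma)u_j .$$
The **minimax regret** is
$$R_n(f)=\inf_T\sup_\Sigma\ \frac1p\,\mathbb E\Big[\|T-f(\Sigma)\|_F^2-\|T^*-f(\Sigma)\|_F^2\Big],\tag{1}$$
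where $T$ ranges over all estimators. For a shrinkage rule $T=\sum_j\hat\theta_ju_ju_j^\top$, the regret equals $p^{-1}\mathbb E\|\hat\theta-\theta\|_2^2$.

Two oracles have a special role:
$$a_j=u_j^\top\Sigma^{-1}u_j,\qquad d_j=u_j^\top\Sigma u_j .$$
Both lie in $\mathcal I$. Put $\lambda_-=1/(16K^3)$, $\Lambda=[\lambda_-,9K]$ and $\lambda_0=10K$. The singular values of a standard Gaussian $p\times n$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [5]. Hence $\lambda_1,\dots,\lambda_p\in\Lambda$ with high probability. If this fails, our estimator returns $f(1)I$.

### 2.2 Stage-1: Calibration via Order Constraints

**Preliminary: Stieltjes transforms.** For $\operatorname{Im}z>0$, let
$$g(z)=\frac1n\sum_{j=1}^p\frac1{\lambda_j-z},\qquad \psi(z)=1-c-zg(z).$$
The function $-\psi(z)/z=g(z)-(1-c)/z$ has positive imaginary part, so $\psi$ does not vanish.

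Let $\eta_0=A\log n/n$, where $A$ is a sufficiently large constant depending on $K$. With $z=x+\mathrm i\eta_0$, define the raw scores
$$y^a_j=\frac n\pi\int_{\lambda_j}^{\lambda_{j-1}}\operatorname{Im}\frac{\psi(z)g(z)}{z}\,dx,\qquad y^d_j=\frac n\pi\int_{\lambda_j}^{\lambda_{j-1}}\operatorname{Im}\frac1{\psi(z)}\,dx.\tag{2}$$
The calibrated scores $\hat a$ and $\hat d$ are the Euclidean projections of $y^a$ and $y^d$ onto the convex sets
$$\begin{aligned}\mathcal M_a&=\{x\in\mathcal I^p: x_j\text{ is nondecreasing in }j\},\\ \mathcal M_d&=\{x\in\mathcal I^p: x_j+K^4\lambda_j\text{ is nonincreasing in }j\}.\end{aligned}\tag{3}$$
This stage does not depend on $f$.

### 2.3 Stage-2: Transfer to a General Loss

For $\zeta\in\mathbb C$, define a matrix $\hat M(\zeta)$ and a vector $\hat b(\zeta)$ by
$$\hat M(\zeta)=\operatorname{diag}\Big(\frac{\zeta^2}{\hat d_j}-(1-c+\lambda_j\hat a_j)\zeta+\lambda_j\Big)-\frac\zeta n\mathbf 1\mathbf 1^\top,\qquad \hat b_j(\zeta)=\lambda_j\hat a_j-\frac{\zeta}{\hat d_j}.\tag{4}$$
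Let $\Gamma$ be the positively oriented boundary of $\{\zeta:|\zeta|\le R,\ \operatorname{Re}\zeta\ge\rho\}$. The constants $0<\rho\le1/(2K)$ and $R\ge2K$ depend only on $K$. Lemma B.2 chooses them so that $\hat M$ is invertible on $\Gamma$. For $f$ holomorphic in the right half-plane, set
$$\tilde\theta=-\frac1{2\pi\mathrm i}\oint_\Gamma f(\zeta)\,\hat M(\zeta)^{-1}\hat b(\zeta)\,d\zeta.\tag{5}$$
Since $\hat M$ is diagonal plus rank one, each evaluation of the integrand takes $O(p)$ operations.

> **Algorithm 1: Two-Stage Shrinkage**
>
> 1. Compute the eigenpairs of $S$ and the raw scores (2).
> 2. Project onto the sets (3) to obtain $\hat a$ and $\hat d$.
> 3. Compute (5), and let $\hat\theta_j$ be the point of $f(\mathcal I)$ nearest to $\tilde\theta_j$.
> 4. Return $\sum_j\hat\theta_ju_ju_j^\top$.

For any other continuous $f$, we run the algorithm on a polynomial approximation of $f$.

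## 3 Main Theoretical Results

We give guarantees for calibration, regret and optimality. Complete proofs are in Appendices A, B and C.

### 3.1 Calibration Guarantee

Write $\delta=\sqrt{\log n/n}$.

**Lemma 3.1 (Eigenvector Identity).** *Let $\mathcal D$ be a deterministic set of at most $n^2$ real functions of $\Sigma$, each of operator norm at most $1$. With high probability, for all $j$ and all $D\in\mathcal D$,*
$$\Big|u_j^\top D\Big(\frac{\Sigma}{d_j}+\lambda_j\Sigma^{-1}-(1-c+\lambda_ja_j)I\Big)u_j-\frac{\operatorname{tr}D}n\Big|\le C\delta.\tag{6}$$
*There is also a deterministic $\varphi:\Lambda\times\mathcal I\to\mathcal I$, depending on $\Sigma$, such that with high probability*
$$|d_j-\varphi(\lambda_j,a_j)|\le C\delta\quad\text{for all }j.\tag{7}$$
*The function $\varphi(\lambda,a)$ is $K^4$-Lipschitz in $\lambda$, and is nonincreasing and $C$-Lipschitz in $a$.*

**Lemma 3.2 (Cumulative Accuracy).** *With high probability,*
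$$\max_k\Big|\sum_{j\le k}(y^a_j-a_j)\Big|+\max_k\Big|\sum_{j\le k}(y^d_j-d_j)\Big|\le C\log^2n.$$

**Lemma 3.3 (Order Misspecification).** *With high probability, there are $\bar a\in\mathcal M_a$ and $\bar d\in\mathcal M_d$ with $\|\bar a-a\|_2^2+\|\bar d-d\|_2^2\le C\log^2n$.*

**Proposition 3.4 (Calibration Guarantee).** *With high probability,*
$$\|\hat a-a\|_2^2+\|\hat d-d\|_2^2\le C\log^2n.$$

**Proof Sketch.** The projection error is at most a misspecification term plus a noise term. Lemma 3.3 bounds the first. The constraint sets have bounded total variation, so summation by parts reduces the second to Lemma 3.2. See Appendix B.4.

### 3.2 Regret Guarantee for Analytic Losses

**Theorem 3.5 (Regret Guarantee).** *Let $f$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$. For every $\Sigma$ in Assumption 2.1, Algorithm 1 satisfies*
$$\frac1p\,\mathbb E\|\hat\theta-\theta\|_2^2\le C\,\|f\|_\Gamma^2\,\frac{\log^2n}{n}.$$

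**Proof Sketch.** With $D=\Sigma(\Sigma-\zeta)^{-1}$, identity (6) becomes a linear system for the numbers $u_j^\top(\Sigma-\zeta)^{-1}u_j$. Equation (4) is that system with estimated coefficients. It is uniformly well conditioned on $\Gamma$, and Cauchy's formula passes from resolvents to $f$. See Appendix B.5.

### 3.3 Optimality Guarantee

**Theorem 3.6 (Parametric Lower Bound).** *Suppose that $f$ is continuous on $\mathcal I$ and has a continuous nonzero derivative on some subinterval. Then $\liminf_{n\to\infty}nR_n(f)>0$.*

**Proof Sketch.** Under a conjugate prior, a diagonal entry of $\Sigma^{-1}$ in the sample eigenbasis retains posterior variance of order $1/n$. The oracle is strictly monotone in that entry. See Appendix C.2.

For an interval $J$, let $E_k(f;J)$ be the smallest uniform error on $J$ when $f$ is approximated by a polynomial of degree at most $k$. Write $E_k(f)=E_k(f;\mathcal I)$.

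**Theorem 3.7 (Minimax Regret for General Losses).** *There is a constant $C$, depending only on $K$, such that every continuous $f$ satisfies*
$$\frac1{48}E_{\lceil C\log n\rceil}(f)^2-\frac{C\|f\|_{\mathcal I}^2}{n}\ \le\ R_n(f)\ \le\ 2E_{\lfloor(\log n)/C\rfloor}(f)^2+\frac{C\|f\|_{\mathcal I}^2}{\sqrt n}.$$

**Proof Sketch.** The upper bound applies Theorem 3.5 to a polynomial. For the lower bound, we draw half of the population eigenvalues from one of two laws that share about $\log_2n$ moments. Changing the law of one eigenvalue at a time reduces their comparison to a model with a single weak spike. The data cannot distinguish the two priors, although the priors give different values to the average oracle $p^{-1}\operatorname{tr}f(\Sigma)$. See Appendix C.3.

**Corollary 3.8.** *Along any sequence $p=p(n)$ satisfying Assumption 2.1, with constants depending on $f$ and $K$:*

1. *For $f(\tau)=\log\tau$, and for $f(\tau)=\tau^\gamma$ with real $\gamma\ne0$, we have $1/n\lesssim R_n(f)\lesssim\log^2n/n$.*
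2. *A continuous $f$ satisfies $R_n(f)=O(n^{-\beta})$ for some $\beta>0$ if and only if it extends holomorphically to a neighborhood of $\mathcal I$.*
3. *If $f$ is Hölder smooth of order $s>0$, then $R_n(f)\lesssim(\log n)^{-2s}$. This order is exact for $f(\tau)=|\tau-1|^s$ when $s$ is not an even integer. For $f(\tau)=\max(\tau,1)$, we have $R_n(f)\asymp(\log n)^{-2}$.*

**Remark.** The slow rates also occur for invertible $f$, since adding a linear function does not change $E_k(f)$ for $k\ge1$. For example, $\tau+\max(\tau,1)$ has regret of order $(\log n)^{-2}$. By part 2, even infinite differentiability does not suffice for a polynomial rate.

## 4 Additional Related Work

**Nonlinear Shrinkage.** Ledoit and Péché [11] found the limiting overlaps between sample and population eigenvectors. Their formulas for $\Sigma$ and $\Sigma^{-1}$ underlie practical estimators [13] and our raw scores (2). Lemma B.1 is a Gaussian finite-sample form of their relation, and a local version appears in [10]. Polynomial shrinkage rules for these two targets are studied in [3]. The closest works are [12, 7, 15]. They allow non-Gaussian data and $p>n$, which we do not. Our results add uniformity over all spectra in $\mathcal I$, rates for feasible estimators for general $f$, and lower bounds.

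**Order Constraints.** Isotonizing raw eigenvalue estimates is due to Stein [21], and Bartz [1] combined it with cross-validation. The column swap in Appendix B.3 is the symmetry that Sheena and Takemura [20] used to study order-preserving estimators. The projection inequality in Appendix B.4 is standard in shape-restricted regression [2].

**Spectral Functionals.** Contour integrals have been used to estimate scalar functionals of $\Sigma$ [16, 6], and moments have been used to estimate its spectrum [9]. We estimate all $p$ random oracle values. Our lower bound combines moment matching [14, 4] with the difficulty of detecting a weak spike [18].

## 5 Conclusion

The attainable regret of eigenvalue shrinkage depends on the analytic continuation of the loss. It is nearly parametric for powers and the logarithm, polynomial exactly for real-analytic functions, and logarithmic for flooring. Three questions remain: whether the factor $\log^2n$ in Theorem 3.5 can be removed, what the exact exponent is when $f$ has a singularity near $\mathcal I$, and whether the upper bounds extend to non-Gaussian data and $p\ge n$.

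## Appendix A. The Law of a Sample Eigenvector

### A.1 Comparison with an Explicit Distribution

For a unit vector $u$, write $a(u)=u^\top\Sigma^{-1}u$ and $d(u)=u^\top\Sigma u$. For $\lambda\in\Lambda$, let $\nu_\lambda$ be the probability measure on the unit sphere with density proportional to
$$d(u)^{-(n+1)/2}\exp(-n\lambda a(u)/2).$$
We give the sample eigenvectors independent uniform signs.

**Lemma A.1.** *For every measurable set $B\subset\Lambda\times\mathbb S^{p-1}$,*
$$\mathbb P\big((\lambda_j,u_j)\in B\text{ for some }j\big)\le Cn^4\sup_{\lambda\in\Lambda}\nu_\lambda\{u:(\lambda,u)\in B\}.$$

*Proof.* **Step 1: the intensity of eigenpairs.** The density of $S$ is proportional to $\det(S)^{(n-p-1)/2}\exp(-\frac n2\operatorname{tr}\Sigma^{-1}S)$. Select one eigenpair and write $S=\lambda uu^\top+S'$, where $S'$ acts on $u^\perp$. The Jacobian of the spectral decomposition is a constant times the Vandermonde determinant [17, Chapter 3]. Applying this to $S$ and to $S'$ shows that the Jacobian in the coordinates $(\lambda,u,S')$ is a constant times $|\det(S'-\lambda)|$.

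Let $\Omega_u$ be the compression of $\Sigma^{-1}$ to $u^\perp$, so that $\det\Omega_u=d(u)/\det\Sigma$. Integrate out $S'$. At fixed $\lambda$, the intensity of eigenpairs is then proportional, as a function of $u$, to
$$d(u)^{-(n-1)/2}e^{-n\lambda a(u)/2}\ \mathbb E|\det(S'-\lambda)|,\qquad nS'\sim\mathcal W_{p-1}(n-1,\Omega_u^{-1}).$$
Extended by zero to $\mathbb R^p$, the matrix $\Omega_u^{-1}$ equals $\Sigma-\Sigma uu^\top\Sigma/d(u)$. Thus, with $nW\sim\mathcal W_p(n-1,I)$, the variable $-\lambda\det(S'-\lambda)$ has the law of
$$\det\Big(W\Sigma-\lambda I-\frac{W\Sigma uu^\top\Sigma}{d(u)}\Big)=\frac{u^\top Hu}{d(u)}.$$
By the rank-one determinant formula, $H$ is the symmetric part of
$$\det(W\Sigma-\lambda I)\,\Sigma-\Sigma\operatorname{adj}(W\Sigma-\lambda I)\,W\Sigma,$$
which does not depend on $u$. The intensity at $\lambda$ is therefore proportional to $\mathbb E|u^\top Hu|\,\nu_\lambda(du)$.

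**Step 2: the extra factor is polynomially bounded.** We claim that for every symmetric $H$, the form $q(u)=u^\top Hu$ satisfies
$$\int|q|\,d\nu_\lambda\ge\frac{\|H\|}{Cn^3}.\tag{8}$$
Given $u$, draw a uniform unit vector $w\perp u$ and a uniform $t\in[-1/n,1/n]$. Set $v=u\cos t+w\sin t$. This move preserves the uniform measure on the sphere, and the log-density of $\nu_\lambda$ is $Cn$-Lipschitz. Hence $\mathbb E|q(v)|\le C\int|q|\,d\nu_\lambda$ when $u\sim\nu_\lambda$.

For fixed $u$ and $w$, we have $q(v)=\cos^2t\,(q_0+q_1\tan t+q_2\tan^2t)$. By equivalence of norms on quadratic polynomials, its mean absolute value over $t$ is at least $(|q_0|+|q_1|+|q_2|)/(Cn^2)$. The numerator bounds $|q|$ on the great circle through $u$ and $w$.

A uniform point of the sphere lies on such a circle, with $w$ uniform. The average of the numerator over $w$ is thus at least the uniform average of $|q|$. For a standard Gaussian vector $\xi$, the latter equals $\mathbb E|\xi^\top H\xi|/p$. Conditioning on all coordinates of $\xi$ except the one along an extreme eigenvector of $H$ shows that this is at least $\|H\|/(Cp)$. This proves (8).

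Since $|q|\le\|H\|$, the normalized intensity at $\lambda$ is at most $Cn^3\nu_\lambda$. The total intensity is $p\le n$, which gives the lemma. $\square$

### A.2 Proof of Lemma 3.1

For real $s$, let $\mu(s,\lambda)$ be the unique number such that
$$Q_{s,\lambda}=s\Sigma+\lambda\Sigma^{-1}-\mu(s,\lambda)I\succ0,\qquad\operatorname{tr}Q_{s,\lambda}^{-1}=n.$$
Writing $Q=Q_{s,\lambda}$, implicit differentiation gives
$$\partial_s\mu=\frac{\operatorname{tr}\Sigma Q^{-2}}{\operatorname{tr}Q^{-2}}\in\mathcal I,\qquad\partial_\lambda\mu=\frac{\operatorname{tr}\Sigma^{-1}Q^{-2}}{\operatorname{tr}Q^{-2}}\in\mathcal I.\tag{9}$$
The smallest eigenvalue of $Q$ lies in $[1/n,1]$. Hence $\|Q\|\le C$ for $0\le s\le2K$ and $\lambda\in\Lambda$.

**Step 1: a mixture representation.** Fix $\lambda\in\Lambda$. Draw $u\sim\nu_\lambda$, and then $s\sim\chi^2_{n+1}/(nd(u))$. With probability at least $1-n^{-20}$,
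$$|s-1/d(u)|\le C\delta,\tag{10}$$
and in that case $s\le2K$. The power of $d(u)$ cancels in the joint density. Given $s$, the vector $u$ therefore has the Bingham law $\beta_Q$, with density proportional to $\exp(-nu^\top Qu/2)$.

**Step 2: comparison with a Gaussian.** Comparisons between Bingham and Gaussian laws are familiar in simulation [8]; we prove the one we need. Fix $s\le2K$ and let $x=(nQ)^{-1/2}\xi$, with $\xi$ standard Gaussian.

The variable $L=\|x\|_2^2-1$ is a centered weighted sum of independent $\chi_1^2$ variables, so $\mathbb EL^4\le15(\mathbb EL^2)^2$. Hölder's inequality then gives
$$\min\{\mathbb P(L>0),\mathbb P(L<0)\}\ge\frac{(\mathbb E|L|)^2}{4\,\mathbb EL^2}\ge\frac1{60}.$$
The map $\xi\mapsto\|x\|_2$ is $1$-Lipschitz. By Gaussian isoperimetry, the event $\mathcal E=\{1<\|x\|_2\le1+1/n\}$ has probability at least $1/(Cn)$.

Given $\|x\|_2=r$, the direction of $x$ has density proportional to $\exp(-nr^2u^\top Qu/2)$. On $\mathcal E$, this law is within a constant factor of $\beta_Q$. Thus every measurable set $B'$ satisfies
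$$\beta_Q(B')\le Cn\,\mathbb P\big(\mathcal E\cap\{x/\|x\|_2\in B'\}\big).\tag{11}$$

Each $D\in\mathcal D\cup\{I\}$ commutes with $Q$, so $x^\top DQx=\xi^\top D\xi/n$. By Bernstein's inequality, this is within $C\delta$ of $\operatorname{tr}D/n$, except with probability $n^{-20}$. On $\mathcal E$, normalizing $x$ changes the quadratic form by at most $C/n$. By (9) and (10), replacing $s$ by $1/d(u)$ changes $Q$ by at most $C\delta$ in operator norm.

Combine these facts with (11), a union bound over $D$, and Lemma A.1. With high probability,
$$\big|u_j^\top DQ_{1/d_j,\lambda_j}u_j-\operatorname{tr}D/n\big|\le C\delta\quad\text{for all }j\text{ and }D\in\mathcal D\cup\{I\}.\tag{12}$$

**Step 3: identifying $\mu$.** For $D=I$, inequality (12) reads
$$\big|\mu(1/d_j,\lambda_j)-(1-c+\lambda_ja_j)\big|\le C\delta.\tag{13}$$
Substituting this into (12) proves (6).

By (9), the equation $\mu(s,\lambda)=1-c+\lambda a$ has a unique real solution $s=\sigma(\lambda,a)$. On $\Lambda\times\mathcal I$, it satisfies $0<\partial_a\sigma\le C$ and $|\partial_\lambda\sigma|\le K^2$. Also, (13) gives $|1/d_j-\sigma(\lambda_j,a_j)|\le C\delta$. Let $\varphi$ be the reciprocal of the point of $\mathcal I$ nearest to $\sigma$. The reciprocal map is decreasing and $K^2$-Lipschitz on $\mathcal I$, so $\varphi$ has the stated properties and (7) holds. $\square$

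## Appendix B. Analysis of the Two-Stage Estimator

### B.1 Preliminaries: A Resolvent Relation

Let $G=(S-zI)^{-1}$ and $g_D=n^{-1}\operatorname{tr}DG$, so that $g_I=g$.

**Lemma B.1.** *With high probability, the following holds for all $z=x+\mathrm i\eta$ with $x\in[\lambda_-,\lambda_0]$ and $\eta\in[1/n,1]$. For $D=\Sigma^{-1}/K$, and for $D=(\Sigma/K)^k$ with $0\le k\le\lceil\log n\rceil$,*
$$\Big|\psi\,g_{D\Sigma}-zg_D-\frac{\operatorname{tr}D}n\Big|\le C\,\frac{\log n+(\operatorname{Im}g)^2}{n\eta}.\tag{14}$$

*Proof.* Fix $z$ and $D$. Write $S=YY^\top$ with $Y=\Sigma^{1/2}Z/\sqrt n$, where $Z$ is a standard Gaussian $p\times n$ matrix. Consider the complex vector field $V(Z)=n^{-1/2}\Sigma^{1/2}DGY$. It satisfies
$$\operatorname{tr}Z^\top V=\operatorname{tr}DGS=\operatorname{tr}D+nzg_D.$$
Its derivative in a direction $H$ is
$$\nabla V[H]=\frac1n\Sigma^{1/2}D\Big[G\Sigma^{1/2}H(I-Y^\top GY)-GYH^\top\Sigma^{1/2}GY\Big].$$
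Put $N=1+\operatorname{Im}g/\eta$. For every $Z$, each of $G$, $GY$ and $I-Y^\top GY$ has operator norm at most $C/\eta$ and squared Frobenius norm at most $CnN$. This follows from the singular value decomposition of $Y$ and the identity $\|G\|_F^2=n\operatorname{Im}g/\eta$. Since $\operatorname{tr}(I-Y^\top GY)=n\psi$, we obtain
$$\|V\|_F^2\le CN,\quad\|\nabla V\|_{\mathrm{HS}}^2\le CN^2,\quad\|\nabla V\|\le\frac C{n\eta^2},\quad|\operatorname{div}V-n\psi g_{D\Sigma}|\le CN.$$

We now use a Gaussian change of variables, the finite-dimensional case of [19]. Let $F$ be one of $\pm\operatorname{Re}V$ and $\pm\operatorname{Im}V$. Since $n\eta\ge1$, we may take $t=\eta/C$ with $t\|\nabla F\|\le1/2$ everywhere. Then $Z\mapsto Z+tF(Z)$ is a diffeomorphism, so
$$\mathbb E\Big[\exp\big(-t\operatorname{tr}Z^\top F-\tfrac12t^2\|F\|_F^2\big)\det(I+t\nabla F)\Big]=1.$$
For a real matrix $B$ with $\|B\|\le1/2$, the power series gives $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_{\mathrm{HS}}^2$. By Markov's inequality, with probability at least $1-n^{-20}$,
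$$\operatorname{div}F-\operatorname{tr}Z^\top F\le\frac{20\log n}{t}+CtN^2.$$
Combining the four choices of $F$ and dividing by $n$ gives (14) at $z$. Both sides of (14) are $Cn^3$-Lipschitz in $z$. A union bound over $D$ and a net of mesh $n^{-5}$ finishes the proof. $\square$

### B.2 Proof of Lemma 3.2

Work on the event of Lemma B.1, with all sample eigenvalues in $\Lambda$, and let $\eta\in[\eta_0,1]$.

**Step 1: eigenvalue counts.** Put $v=\operatorname{Im}g$. For $D=I$, the left side of (14) is $|\psi(1+g_\Sigma)-1|$. We have $|\psi|\ge\lambda_-v-1$ and $|1+g_\Sigma|\ge v/K$. Therefore
$$(\lambda_-v-1)\,v/K\le1+C(1+v^2)/A.$$
For large $A$, this gives $v\le C$, with $C$ independent of $A$. The right side of (14) is then at most $C\log n/(n\eta)\le C/A$. Moreover,
$$\#\{j:|\lambda_j-x|\le\eta\}\le2n\eta v\le Cn\eta.\tag{15}$$
The bound $Cn\eta$ also holds trivially for $\eta>1$.

**Step 2: a lower bound on $|\psi|$.** Put $e_k=g_{(\Sigma/K)^k}$ and $h_k=n^{-1}\operatorname{tr}(\Sigma/K)^k\in[0,1]$. Relation (14) says $ze_k=K\psi e_{k+1}-h_k+O(1/A)$.

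Suppose $|K\psi/z|\le1/10$. Iterate this relation $m=\lceil\log n\rceil$ times, using $h_0=c$ and $|e_m|\le n$. For large $A$ and $n$, we get
$$|1-\psi|=|zg+c|\le\tfrac19+C/A+Cn\,10^{-m}\le\tfrac12.$$
In either case, then, $|\psi|\ge\min\{1/2,\lambda_-/(10K)\}$. We now fix $A$.

**Step 3: integration.** The functions
$$\Delta_d=\frac1\psi-1-g_\Sigma,\qquad\Delta_a=\frac{\psi g}{z}-g_{\Sigma^{-1}}-\frac{\operatorname{tr}\Sigma^{-1}}{nz}$$
are holomorphic in the upper half-plane. By (14) and Step 2, both have modulus at most $C\log n/(n\eta)$.

Integrate them from $\lambda_k+\mathrm i\eta_0$ to $\lambda_0+\mathrm i\eta_0$. Deform the path so that it rises to height $1$, crosses horizontally, and descends. Each integral then has modulus at most $C\log^2n/n$. On the original segment, the last term of $\Delta_a$ has imaginary part $O(\eta_0)$. Consequently,
$$\sum_{j\le k}y_j^a=\sum_{j=1}^pw_ja_j+O(\log^2n),\qquad w_j=\frac1\pi\int_{\lambda_k}^{\lambda_0}\frac{\eta_0\,dx}{(x-\lambda_j)^2+\eta_0^2},$$
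and the same holds with $d$ in place of $a$. Finally,
$$|w_j-\mathbf 1\{j\le k\}|\le\min\{1,\eta_0/|\lambda_j-\lambda_k|\}+\eta_0.$$
Summing over dyadic distances with (15) bounds the total by $Cn\eta_0\log n\le C\log^2n$. $\square$

### B.3 Proof of Lemma 3.3

Given the eigenvalues, the eigenvector matrix has density proportional to $\exp(-\frac n2\sum_j\lambda_ja_j)$ with respect to Haar measure. Swapping columns $i$ and $j$ preserves Haar measure, so
$$\mathbb E\exp\big(\tfrac n2(\lambda_i-\lambda_j)(a_i-a_j)\big)=1.$$
With high probability, therefore,
$$(\lambda_i-\lambda_j)(a_i-a_j)\le8\log n/n\quad\text{for all }i,j.\tag{16}$$

Let $\bar a_j=\max_{i\le j}a_i$, so that $\bar a\in\mathcal M_a$. Fix $t\in(0,K]$. If $\bar a_j-a_j>2t$, there is a level $\ell\in t\mathbb Z\cap\mathcal I$ with $a_j+t<\ell<\bar a_j$. Let $i(\ell)$ be the first index with $a_i>\ell$. Then $i(\ell)<j$, and (16) gives
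$$0<\lambda_{i(\ell)}-\lambda_j\le\frac{8\log n}{nt}.$$
By (15), each level accounts for at most $C\log n/t$ indices $j$. There are at most $K/t$ levels. Hence $\#\{j:\bar a_j-a_j>2t\}\le C\log n/t^2$, and
$$\|\bar a-a\|_2^2\le\int_0^K8t\min\{p,\,C\log n/t^2\}\,dt\le C\log^2n.$$

Set $\bar d_j=\varphi(\lambda_j,\bar a_j)$. The function $\varphi(\lambda,a)+K^4\lambda$ is nondecreasing in $\lambda$ and nonincreasing in $a$, so $\bar d\in\mathcal M_d$. By (7),
$$\|\bar d-d\|_2^2\le C\|\bar a-a\|_2^2+Cp\delta^2\le C\log^2n.\qquad\square$$

### B.4 Proof of Proposition 3.4

Expanding $\|y^a-\hat a\|_2^2\le\|y^a-\bar a\|_2^2$ around $a$ gives
$$\|\hat a-a\|_2^2\le\|\bar a-a\|_2^2+2\langle y^a-a,\hat a-\bar a\rangle.$$
Every element of $\mathcal M_a$ or $\mathcal M_d$ has supremum norm and total variation at most $C$. Summation by parts bounds the inner product by $C\max_k|\sum_{j\le k}(y_j^a-a_j)|$. Lemmas 3.2 and 3.3 complete the bound for $\hat a$. The proof for $\hat d$ is identical. $\square$

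### B.5 Proof of Theorem 3.5

**Lemma B.2.** *The constants $\rho$ and $R$ can be chosen so that $\|\hat M(\zeta)^{-1}\|\le C$ for all $\zeta\in\Gamma$, all $\lambda_j\in\Lambda$ and all $\hat a_j,\hat d_j\in\mathcal I$.*

*Proof.* On $|\zeta|=R$, the smallest singular value is at least $R^2/K-CR$. Fix $R\ge2K$ so that this is at least $1$.

Next let $\zeta=\mathrm iy$ with $y$ real, and let $v\in\mathbb C^p$ be a unit vector. Since $1-c+\lambda_j\hat a_j\ge1/K$ and $\mathbf 1\mathbf 1^\top\succeq0$,
$$\operatorname{Re}v^*\hat Mv\ge\lambda_--Ky^2,\qquad|\operatorname{Im}v^*\hat Mv|\ge|y|/K.$$
The smallest singular value is thus at least $1/C$ on the imaginary axis. The matrix $\hat M$ is $C$-Lipschitz on $|\zeta|\le R$, so half of this bound persists on $\operatorname{Re}\zeta=\rho$ for small enough $\rho$. $\square$

Let $r_j(\zeta)=u_j^\top(\Sigma-\zeta)^{-1}u_j$. Let $M$ and $b$ be defined as in (4), using the true $a$ and $d$.

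Apply (6) to the suitably scaled real and imaginary parts of $D=\Sigma(\Sigma-\zeta)^{-1}$, at $n$ equally spaced points of $\Gamma$. The contour has distance at least $1/(2K)$ from $\mathcal I$, so Lipschitz continuity extends the bound to all of $\Gamma$. With
$$P_j(\tau)=\tau^2/d_j-(1-c+\lambda_ja_j)\tau+\lambda_j,$$
the result is
$$u_j^\top P_j(\Sigma)(\Sigma-\zeta)^{-1}u_j=c+\frac\zeta n\sum_ir_i(\zeta)+O(\delta).$$
Polynomial division gives
$$\frac{P_j(\tau)}{\tau-\zeta}=\frac{P_j(\zeta)}{\tau-\zeta}+\frac{\tau+\zeta}{d_j}-(1-c+\lambda_ja_j),$$
so the left side equals $P_j(\zeta)r_j+\zeta/d_j+c-\lambda_ja_j$. Thus every coordinate of $Mr-b$ is $O(\delta)$.

Now write
$$\hat Mr-\hat b=(Mr-b)+(\hat M-M)r+(b-\hat b).$$
The matrix $\hat M-M$ is diagonal, and $|r_j|\le2K$. By Lemma B.2 and Proposition 3.4, with high probability and uniformly on $\Gamma$,
$$\|r-\hat M^{-1}\hat b\|_2\le C\big(\sqrt p\,\delta+\|\hat a-a\|_2+\|\hat d-d\|_2\big)\le C\log n.$$
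Cauchy's formula gives $\theta=-(2\pi\mathrm i)^{-1}\oint_\Gamma f(\zeta)r(\zeta)\,d\zeta$. Hence $\|\tilde\theta-\theta\|_2\le C\|f\|_\Gamma\log n$.

Each $\theta_j$ lies in the interval $f(\mathcal I)$, so the final projection cannot increase the error. On the exceptional event, $p^{-1}\|\hat\theta-\theta\|_2^2\le4\|f\|_{\mathcal I}^2\le4\|f\|_\Gamma^2$. Taking expectations proves the theorem. $\square$

## Appendix C. Minimax Bounds

### C.1 Preliminaries

**Reduction to shrinkage rules.** Consider a rotation-invariant prior on the matrices in Assumption 2.1. The posterior depends only on $S$ and is invariant under conjugation by each reflection $I-2u_ju_j^\top$. The posterior mean of $f(\Sigma)$ is therefore diagonal in the sample eigenbasis. It minimizes the Bayes regret, because the oracle term in (1) does not involve $T$. Consequently,
$$R_n(f)\ge\frac1p\sum_j\mathbb E(\theta_j^{B}-\theta_j)^2,\qquad\theta_j^B=\mathbb E[\theta_j\mid S].\tag{17}$$

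**Polynomial approximation.** We use the following classical facts [22]; for (P2), see also [14].

- **(P1)** A polynomial of degree $k$ bounded by $1$ on an interval $J$ is bounded by $B^k$ within complex distance $L$ of $J$. Here $B>1$ depends only on $L/|J|$.
- **(P2)** For continuous $f$, there are probability measures $\mu_0,\mu_1$ on $J$ with equal moments up to order $k$ and $\int f\,d(\mu_1-\mu_0)=2E_k(f;J)$.
- **(P3)** The errors $E_k(f)$ decay geometrically if and only if $f$ extends holomorphically to a neighborhood of $\mathcal I$.
- **(P4)** Hölder smoothness of order $s$ gives $E_k(f)=O(k^{-s})$. If $s>0$ is not an even integer, then $E_k(|x|^s;[-1,1])\asymp k^{-s}$.

### C.2 Proof of Theorem 3.6

Constants in this subsection may depend on $f$. Choose a compact subinterval $J$ on which $f'$ is continuous and nonzero, and an interior point $\tau_0$. Extend $x\mapsto f(1/x)$ from $\{x:1/x\in J\}$ to a $C^1$ function $F$ on $\mathbb R$ with $\kappa\le|F'|\le1/\kappa$, for some $\kappa>0$.

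Draw $\Omega=\Sigma^{-1}\sim\mathcal W_p(N,(N\tau_0)^{-1}I)$, where $N$ is a large constant integer multiple of $n$. By [5], the event $\mathcal A$ that the spectrum of $\Sigma$ lies in $J$ has probability at least $1-2e^{-n}$. The posterior is
$$\Omega\mid S\sim\mathcal W_p\big(N+n,(N\tau_0I+nS)^{-1}\big).$$
Express $\Omega$ in the sample eigenbasis, and condition on $S$ and all entries except $\Omega_{jj}$. By independence of the Wishart Schur complement [17, Theorem 3.2.10], $\Omega_{jj}$ is a constant plus $\chi^2_{N+n-p+1}/(N\tau_0+n\lambda_j)$.

Let $(x_i,v_i)$ be the eigenpairs of $\Omega$. The derivative of $u_j^\top F(\Omega)u_j$ with respect to $\Omega_{jj}$ is
$$\sum_{i,l}\langle u_j,v_i\rangle^2\langle u_j,v_l\rangle^2\,\frac{F(x_i)-F(x_l)}{x_i-x_l},$$
where the quotient means $F'(x_i)$ if $x_i=x_l$. This derivative has constant sign and modulus at least $\kappa$. The conditional variance of $u_j^\top F(\Omega)u_j$ is therefore at least $1/(Cn)$ whenever $\lambda_j\le\lambda_0$. That event has probability at least $1/2$, so every estimator of $u_j^\top F(\Omega)u_j$ has mean squared error at least $1/(Cn)$.

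Apply this to the Bayes estimator $\theta_j^B$ for the prior conditioned on $\mathcal A$. That estimator is bounded, and $\mathbb E\|\Omega\|^4\le C$. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $Ce^{-n/2}$ to its error. On $\mathcal A$, we have $F(\Omega)=f(\Sigma)$. The conditioned prior is rotation invariant, so (17) proves the theorem. $\square$

### C.3 Proof of Theorem 3.7

**Upper bound.** Let $q$ be a best approximation of $f$ of degree at most $k$. Then $\|q\|_{\mathcal I}\le2\|f\|_{\mathcal I}$, and (P1) gives $\|q\|_\Gamma\le2B^k\|f\|_{\mathcal I}$. The oracles for $q$ and $f$ differ by at most $E_k(f)$ in every coordinate. Theorem 3.5 yields
$$R_n(f)\le2E_k(f)^2+CB^{2k}\|f\|_{\mathcal I}^2\,\frac{\log^2n}n.$$
Take $k=\lfloor\log n/(8\log B)\rfloor$.

**Lower bound, Step 1: two priors.** Let $w=(8K^3)^{-1/2}$ and $k=\lceil\log_2n\rceil+1$. Fix $\tau_0\in\mathcal I$ and put $J(\tau_0)=\mathcal I\cap[\tau_0-w,\tau_0+w]$. Take $\mu_0,\mu_1$ from (P2) on this interval, and write $E=E_k(f;J(\tau_0))$.

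Let $m=\lfloor p/2\rfloor$. For $\epsilon\in\{0,1\}$, the prior $\Pi_\epsilon$ draws
$$\Sigma=O\operatorname{diag}(\tau_1,\dots,\tau_m,\tau_0,\dots,\tau_0)\,O^\top,$$
where $O$ is Haar distributed and $\tau_1,\dots,\tau_m$ are independent draws from $\mu_\epsilon$. Let $\mathbb P_\epsilon$ be the resulting law of the data.

**Step 2: the data laws are close.** Pass from $\Pi_0$ to $\Pi_1$ by changing the law of one $\tau_i$ at a time. In comparing two consecutive priors, reveal the other $m-1$ random eigenvalues and their eigenvectors. This can only increase total variation.

Given the revealed variables, the data components along those eigenvectors have the same law under both priors and are independent of the remaining components. The remaining components lie in dimension $p'=p-m+1\ge p/2$. They have covariance $\tau_0(I+hvv^\top)$, where $v$ is a uniform unit vector and $h=\tau_i/\tau_0-1$ satisfies $|h|\le Kw<1$.

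Let $L_h$ be their likelihood ratio against $h=0$, averaged over $v$. For independent uniform $v$ and $v'$, Gaussian integration under $h=0$ gives
$$\mathbb E[L_hL_{h'}]=\mathbb E\big(1-hh'\langle v,v'\rangle^2\big)^{-n/2}=\sum_{l\ge0}\frac{(n/2)_l}{l!}\,\frac{(1/2)_l}{(p'/2)_l}\,(hh')^l,$$
where $(x)_l$ is the rising factorial. The coefficient of $(hh')^l$ is at most $(n/p')^l\le(2K)^l$.

The two laws of $h$ share their moments up to order $k$, and their $l$th moments differ by at most $2(Kw)^l$. Since $2K(Kw)^2=1/4$,
$$\mathbb E\Big(\int L_h\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{l>k}4^{-l}=\tfrac43\,4^{-k}.$$
Each change thus costs at most $2^{-k}$ in total variation. Summing gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le m2^{-k}\le1/4$.

**Step 3: the oracles are separated.** The average oracle is $\bar\theta=p^{-1}\sum_j\theta_j=p^{-1}\operatorname{tr}f(\Sigma)$. Its prior means $t_0,t_1$ differ by $2mE/p\ge2E/3$. Its variance under either prior is at most $\|f\|_{\mathcal I}^2/p$. Every estimator $\hat t$ satisfies
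$$\frac12\sum_\epsilon\mathbb E_\epsilon(\hat t-t_\epsilon)^2\ge\frac{(t_1-t_0)^2}{4}\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\frac{E^2}{12}.$$
Under the prior $(\Pi_0+\Pi_1)/2$, it follows that $\mathbb E(\hat t-\bar\theta)^2\ge E^2/24-\|f\|_{\mathcal I}^2/p$. Take $\hat t=p^{-1}\sum_j\theta_j^B$. Jensen's inequality and (17) give
$$R_n(f)\ge\frac1{24}\sup_{\tau_0\in\mathcal I}E_k(f;J(\tau_0))^2-\frac{\|f\|_{\mathcal I}^2}p.\tag{18}$$

**Step 4: from short intervals to $\mathcal I$.** Let $x(\tau)\in[0,1]$ be the affine coordinate on $\mathcal I$. For $0\le i\le N$, let $s_i$ be the point with coordinate $i/N$, and let $q_i$ be a best approximation of degree at most $k$ on $J(s_i)$. These intervals have length at least $w$, so (P1) gives $\|q_i-f\|_{\mathcal I}\le3B^k\|f\|_{\mathcal I}$, with $B$ depending only on $K$. Define
$$q(\tau)=\sum_{i=0}^N\binom Ni x(\tau)^i(1-x(\tau))^{N-i}q_i(\tau).$$
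By Hoeffding's inequality, the indices with $|s_i-\tau|>w$ have total weight at most $2\exp(-2Nw^2/K^2)$. Choose $N=O(\log n)$ so that $6B^k\exp(-2Nw^2/K^2)\le1/n$. Then
$$E_{N+k}(f)\le\|q-f\|_{\mathcal I}\le\sup_{\tau_0\in\mathcal I}E_k(f;J(\tau_0))+\|f\|_{\mathcal I}/n.$$
Since $N+k\le C\log n$, combining this with (18) proves the lower bound. $\square$

### C.4 Proof of Corollary 3.8

Part 1 follows from Theorems 3.5 and 3.6.

For part 2, analyticity gives geometric decay of $E_k(f)$ by (P3), and the upper bound in Theorem 3.7 gives a polynomial rate. Conversely, suppose $R_n(f)=O(n^{-\beta})$, where we may assume $\beta\le1$. The lower bound gives $E_{\lceil C\log n\rceil}(f)=O(n^{-\beta/2})$. Taking $n=\lfloor e^{k/C}\rfloor$ yields $E_k(f)=O(e^{-\beta k/(2C)})$, so (P3) applies.

Part 3 follows from (P4) and Theorem 3.7. We use that $1$ is an interior point of $\mathcal I$ and that $\max(\tau,1)=(\tau+1+|\tau-1|)/2$. $\square$
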